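# Designed bipolar codes let a linear readout retrieve almost all the entropy of a superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector symbolic architectures can store a sequence of $M$ tokens as a sum of permuted bipolar code vectors. A token is retrieved by a linear map followed by winner-take-all. With random code vectors this yields about half a bit per neuron (Frady et al., 2017), although a neuron can hold about $\frac12\log_2M$ bits of entropy. The gap has been attributed in part to the linear separability of the stored items.

Here it is shown that linear separability costs nothing to leading order, if the codebook and readout are designed and the alphabet grows with $M$. We construct a bipolar codebook from which a linear readout retrieves $\frac12\log_2M-O(\log\log M)$ bits per neuron, without error. The recurrent matrix is a single cyclic shift. A variant comes within $O(\log\log M)$ bits of the Shannon limit at every level of Gaussian readout noise. For a fixed alphabet of $D$ tokens, the capacity of error-free linear retrieval is exactly $\log_2D$ bits per neuron.

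The choice of readout matrix is essential. With the standard readout, which takes dot products with the code vectors themselves, no bipolar codebook allows error-free retrieval of more than $8.66$ bits per neuron.

## 1 Introduction

Vector symbolic architectures (VSAs) combine many symbols in one high-dimensional vector by addition (Plate, 2003; Gayler, 2003; Kanerva, 2009). This is useful because access is cheap. One item can be read by a layer of linear units and a winner-take-all stage, without decoding any other item.

Frady et al. (2017) analyzed this operation in recurrent networks with random code vectors and found a channel capacity of about $0.5$ bits per neuron. Training the encoding and decoding matrices did not improve on it. They noted that this is far below the entropy of the neurons, which grows with the number of superposed items. They explained the gap by the lossiness of superposition and by the capacity given up for linear separability.

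Later work raised the constant. Regression readouts help for small alphabets (Frady et al., 2018). Iterative decoders, which estimate the whole sequence and subtract its crosstalk, reached $1.20$ bits per neuron in simulations (Hersche et al., 2021) and then $1.40$ bits (Kleyko et al., 2023). Unbounded rates are known for the binary adder channel (Chang and Weldon, 1979), but those codes use a separate codebook for each summand and are decoded jointly and recursively. These results leave open whether one-step linear retrieval is confined to a bounded number of bits per neuron.

In this study we show that it is not. We keep bipolar code vectors, indexing by permutation, addition, and linear winner-take-all retrieval. Only the entries of the encoding and decoding matrices are changed. The new code vectors have two parts. One part writes the token into a small, heavily overloaded superposition. The other part records the crosstalk that this token will cause in the readout of every other position. A Sidon set ensures that each crosstalk term is a single bit, so that it fits into a bipolar entry. The readout then cancels all crosstalk by subtraction.

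The resulting rate matches the entropy bound to leading order. We extend the construction to memory buffers, clipped neurons and noise, and give a second construction for fixed alphabets. Finally, we prove that the standard dot-product readout has bounded error-free capacity for every bipolar codebook.

## 2 Results

### 2.1 Superposing and retrieving a sequence in a permutation network

We use the hyperdimensional computing model of Frady et al. (2017), with $N$ neurons and $D$ tokens. The codebook $\Phi\in\{-1,+1\}^{N\times D}$ has columns $\Phi_d$, and $W$ is a permutation matrix. Starting from $x(0)=0$, the network receives one-hot inputs $a(m)$ and updates as

$$x(m)=Wx(m-1)+\Phi a(m).$$

Let $d_K$ be the token entered $K$ steps before the end of a sequence of length $M$. The final state is

$$x=\sum_{K=0}^{M-1}W^K\Phi_{d_K}. \tag{1}$$

A *linear readout* computes the scores

$$h(K)=V(K)x+\beta(K)\in\mathbb R^D \tag{2}$$

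and returns the token $\hat d_K$ with the largest score. Without noise, the biases $\beta(K)$ can be supplied by one additional neuron with constant input. The *standard readout* is the case $V(K)=\Phi^\top W^{-K}$. We allow it arbitrary biases too.

Retrieval is *exact* if, for every sequence and every $K$, the true token is the unique maximizer of (2).

For independent uniform tokens, the retrieved information is $I_{total}=\sum_K I(d_K;\hat d_K)$. Exact retrieval gives $I_{total}=M\log D$. Throughout, $\log$ has base 2 and $\ln$ is the natural logarithm.

Each neuron holds a sum of $M$ independent signs. A standard entropy estimate (Methods 4.1) therefore gives, for every bipolar codebook and every decoder, linear or not,

$$\frac{I_{total}}N\le\frac12\log\left(2\pi e\left(\frac M4+\frac1{12}\right)\right)=\frac12\log M+O(1). \tag{3}$$

### 2.2 A code that records its own crosstalk

**Theorem 1.** *For every $M\ge64$ there is an explicit bipolar codebook, with $W$ the cyclic shift by one position, that admits exact linear retrieval of $M$ tokens with*

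$$\frac{I_{total}}N\ge\frac12\log M-\frac52\log\log M-5 .$$

*It has $N=O(M\log^2M)$ and $\log D=O(\log^3M)$. The decoding matrices have the form $V(K)=V(0)W^{-K}$.*

By (3), the leading term is optimal among all decoders. The next three subsections give the proof.

#### 2.2.1 Tracks

Divide the cycle of neurons into $T$ consecutive *tracks* of length $M+2\ell$, so that $N=T(M+2\ell)$. We specify a code vector on each track by a polynomial $p_d(z)$ of degree less than $2\ell$, with coefficients in $\{0,1\}$. Entry $n$ of $\Phi_d$ on that track is $+1$ if the coefficient of $z^n$ is $1$, and $-1$ otherwise.

Put $y=(x+M\mathbf 1)/2$. One shift multiplies a polynomial by $z$, and no $+1$ entry leaves its track in $M-1$ shifts. The entries of $y$ on a track are therefore the coefficients of

$$\sum_{K=0}^{M-1}z^Kp_{d_K}(z). \tag{4}$$

We write $\bar p(z)=p(1/z)$.

#### 2.2.2 Code vectors

Fix positive integers $r$ and $J$. A token is an array of bits $b=(b_{ij})$, with $1\le i\le r$ and $0\le j<J$, so $D=2^{rJ}$. Equivalently, a token is the list of $r$ integers

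$$t_i(b)=\sum_{j=0}^{J-1}2^jb_{ij}.$$

A *Sidon set* is a set of integers in which the differences $s'-s$, over ordered pairs $s\ne s'$, are all distinct. For $\ell\ge8r^24^J$, the interval $[0,\ell)$ contains a Sidon set with $r(2^J-1)$ elements (Methods 4.2). Partition it into sets $S_{ij}$ with $|S_{ij}|=2^j$, and put

$$u_{ij}(z)=\sum_{s\in S_{ij}}z^s .$$

The code has $J$ *shared tracks*. On shared track $j$, token $b$ writes

$$R_j^b=\sum_{i=1}^r b_{ij}u_{ij}.$$

The coefficients are $0$ or $1$, because the sets $S_{ij}$ are disjoint.

Correlating these patterns with the $u_{ij}$ gives a signal term and a crosstalk term:

$$\sum_j\bar u_{ij}R_j^b=t_i(b)+L_i^b,\qquad 
L_i^b=\sum_{j,\,i'}b_{i'j}\sum_{\substack{s\in S_{ij},\ s'\in S_{i'j}\\ s\ne s'}}z^{s'-s}. \tag{5}$$

Indeed, a term with $s=s'$ requires $i'=i$, and these terms add up to $\sum_jb_{ij}|S_{ij}|=t_i(b)$.

By the Sidon property, each exponent occurs at most once in $L_i^b$. Every coefficient of $L_i^b$ is thus either zero or a single bit of the token. The exponents lie strictly between $-\ell$ and $\ell$.

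The crosstalk can therefore be stored in the code vector itself. We add $r$ *crosstalk tracks*, and on the $i$-th of them token $b$ writes $z^\ell L_i^b$. This defines the codebook, with $T=J+r$.

#### 2.2.3 Readout and channel capacity

Let $y^{R}_j(n)$ and $y^{L}_i(n)$ be the entries of $y$ on the two kinds of track. Define

$$\hat t_i(K)=\sum_j\sum_{s\in S_{ij}}y^{R}_j(K+s)-y^{L}_i(K+\ell). \tag{6}$$

By (4), this is the coefficient of $z^K$ in

$$\sum_{K'}z^{K'}\Big(\sum_j\bar u_{ij}R_j^{d_{K'}}-L_i^{d_{K'}}\Big)=\sum_{K'}t_i(d_{K'})\,z^{K'},$$

where the equality is (5). Hence $\hat t_i(K)=t_i(d_K)$, whatever the other tokens are.

Now use the scores

$$h_b(K)=\sum_i\big(2t_i(b)\,\hat t_i(K)-t_i(b)^2\big)=\|\hat t(K)\|^2-\|t(b)-\hat t(K)\|^2 . \tag{7}$$

The first expression is affine in $x$. The second shows that $d_K$ is the unique winner. The weights for lag $K$ are those for lag $0$ displaced by $K$ positions, so $V(K)=V(0)W^{-K}$. In practice the $D$ scores need not be formed, since the winner is found by rounding $r$ numbers.

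The rate is

$$\frac{I_{total}}N=\frac{M\,rJ}{(r+J)(M+2\ell)} .$$

Let $J$ be the largest integer with $16J^54^J\le M$. Set $r=J^2$ and $\ell=8r^24^J$. Then $2\ell\le M/J$, and

$$\frac{I_{total}}N\ge\frac{J}{(1+1/J)^2}\ge J-2 .$$

Maximality of $J$ gives $16(J+1)^54^{J+1}>M$. Since $J+1\le\log M$, it follows that

$$J>\tfrac12\log M-\tfrac52\log\log M-3 .$$

Finally, $N\le2M(J^2+J)$ and $\log D=J^3$. This proves Theorem 1. ∎

Almost all neurons lie on crosstalk tracks. Each of these holds a plain sum of bits from many different tokens. Subtracting it from a statistic of the few shared tracks exposes $J$ bits of one token.

### 2.3 Memory buffers and clipped neurons

Frady et al. (2017) also studied buffers for unending input streams, and neurons whose activity is clipped to $[-\kappa,\kappa]$. For clipped neurons they compared the retrieved information with the $N\log(2\kappa+1)$ bits needed to store the state. The construction adapts to each setting (Methods 4.3).

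**Corollary 1.** *Take the parameters of Theorem 1.*

*(a) Delete the recurrent connection leaving the last neuron of each track. Then, at every time $m\ge M+2\ell$ of an arbitrary input stream, a linear readout retrieves the last $M$ tokens exactly.*

*(b) Keep the cyclic shift, and store $M$ independent uniform tokens. There are a bipolar codebook, a linear readout and a clipping level $\kappa=O(\sqrt{M\log M})$ for which the clipped network retrieves the whole sequence with probability at least $1-1/M$, and*

$$\frac{I_{total}}{N\log(2\kappa+1)}\ge1-O\!\left(\frac{\log\log M}{\log M}\right).$$

In case (b), asymptotically every storage bit is a retrieved bit.

### 2.4 Channel capacity in the presence of noise

Suppose the readout sees $x+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I)$. For every bipolar codebook and every decoder (Methods 4.1),

$$\frac{I_{total}}N\le\frac12\log\left(1+\frac{M}{1+\sigma^2}\right)+O(1). \tag{8}$$

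The estimate (6) adds many neurons and so amplifies noise. Spreading the shared tracks before they are stored removes this loss (Methods 4.4).

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all sufficiently large $M$ and every $\sigma\ge0$, there are a bipolar codebook and a linear readout, with $W$ the cyclic shift and $N=O(M\log^3M)$, such that every sequence is retrieved in full with probability at least $1-1/M$, and*

$$\frac{I_{total}}N\ge\frac12\log\frac{M}{1+\sigma^2}-C\log\log M .$$

The codebook and its alphabet depend on $M$ and $\sigma$. The gain over random codes thus does not rely on unlimited precision.

Noise of variance $\sigma_\eta^2$ injected at every step is the case $\sigma^2=M\sigma_\eta^2$. For constant $\sigma_\eta>0$, (8) bounds the capacity of every scheme by a constant.

### 2.5 Channel capacity for a fixed alphabet

An unbounded rate requires a growing alphabet, as the next result shows.

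**Theorem 3.** *Fix $D\ge2$. Among bipolar permutation networks with exact linear retrieval, the supremum of $I_{total}/N$ is $\log D$.*

Exact linear retrieval forces $M\le N$ (Methods 4.5), which gives the upper bound. We now construct networks with $M/N\to1$.

Choose $k\ge1$ with $2^k+1\ge D$, and pairwise coprime integers $q_1,\dots,q_k\ge2$. Index the neurons by

$$\omega\in\prod_{i=1}^k\big(\mathbb Z_{q_i}\cup\{*\}\big).$$

The permutation $W$ adds $1$ to every coordinate other than $*$. We have $N=\prod_i(q_i+1)$, and we take $M=\prod_iq_i$.

Identify the tokens with $D$ integers $t\in[-2^{k-1},2^{k-1}]$. For each $t$, choose a $\{0,1\}$-valued function $F_t$ on the subsets of $[k]=\{1,\dots,k\}$ such that

$$\sum_{A\subseteq[k]}(-1)^{k-|A|}F_t(A)=t .$$

This is possible because $2^{k-1}$ subsets carry each sign. Set

$$\Phi_t(\omega)=2F_t(\{i:\omega_i=0\})-1 .$$

Let $\omega^{K,A}$ have coordinate $K\bmod q_i$ for $i\in A$, and $*$ elsewhere. Define

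$$\hat t(K)=\frac12\sum_{A\subseteq[k]}(-1)^{k-|A|}\,x(\omega^{K,A}).$$

A token $t$ at lag $K'$ contributes

$$\sum_A(-1)^{k-|A|}F_t(A\cap E),\qquad E=\{i:K\equiv K'\bmod q_i\}.$$

For $K'=K$, the contribution is $t$. For $K'\ne K$, the Chinese remainder theorem gives an index $i\notin E$. The terms for $A$ and $A\triangle\{i\}$ then cancel.

Thus $\hat t(K)=d_K$, and the scores $2t\,\hat t(K)-t^2$ give exact retrieval. The rate is

$$\log D\,\prod_i\frac{q_i}{q_i+1},$$

which tends to $\log D$ as the $q_i$ grow. ∎

This construction is effective at moderate sizes. The rates below are rounded down.

| Cycle lengths $q_i$ | $N$ | $M$ | $D$ | Bits per neuron |
|---|---|---|---|---|
| 30, 31 | 992 | 930 | 5 | 2.17 |
| 7, 9, 11 | 960 | 693 | 9 | 2.28 |
| 7, 9, 10, 11 | 10,560 | 6,930 | 17 | 2.68 |
| 7, 8, 9, 11, 13 | 120,960 | 72,072 | 27 | 2.83 |

For $D=27$, random codes with the standard readout give about $0.4$ bits per neuron (Frady et al., 2017). The limit in Theorem 3 is $4.75$ bits.

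### 2.6 The limit of the standard readout

Both constructions use a decoding matrix different from $\Phi^\top$. For exact retrieval at unbounded rates, this cannot be avoided.

**Theorem 4.** *If the standard readout, with any biases, retrieves exactly from a bipolar permutation network, then*

$$\frac{I_{total}}N\le\frac6{\ln2}<8.66 .$$

*The bound holds for all $N$, $M$ and $D$, even if each lag has its own bipolar codebook.*

The proof is in Methods 4.6. A shift register attains one bit per neuron with this readout. The error-free capacity of the standard readout therefore lies between $1$ and $8.66$ bits per neuron, while that of a general linear readout grows as $\frac12\log M$.

## 3 Discussion

### 3.1 What limits the capacity of a superposition

A sum of bipolar vectors can be lossless, nearly saturate the entropy of its neurons, and still keep each item linearly separable from its alternatives. By Theorem 1 and (3), linear retrieval costs at most $O(\log\log M)$ out of $\frac12\log M$ bits per neuron.

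Theorem 4 identifies a constraint that does matter for exact retrieval: using the same vectors for writing and reading. The designed codes separate these roles. A code vector distributes its crosstalk over many neurons, while the readout for a position consults only the entries it needs.

### 3.2 Connections to the literature

The closest earlier results concern coin weighing and the binary adder channel. Erdős and Rényi (1963) gave the information-theoretic bound for coin weighing, and Lindström (1965) and Cantor and Mills (1966) gave asymptotically optimal designs. Chang and Weldon (1979) obtained the sum rate $(\frac12+o(1))\log M$ for $M$ users. Noise-tolerant weighing designs were studied by Bshouty and Mazzawi (2011) and by Li and Wang (2021).

The leading constant in Theorem 1 is therefore classical. What is new is attaining it with shifts of a single codebook and a separate linear readout for each item. The Chang–Weldon codes have more users than coordinates, so by Methods 4.5 they admit no exact readout of this kind.

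Several ingredients are borrowed. Packing bits into one statistic with weights $2^j$ comes from coin weighing. The alternating sum in Section 2.5 is a Möbius inversion, as in Lindström (1971). Signatures with distinct differences are the basis of optical orthogonal codes (Chung et al., 1989). Removing interference with a linear filter is the principle of the decorrelating detector (Lupas and Verdú, 1989).

Among constructed neural codes, the distributed shift register (White et al., 2004), with binary tokens, stores one bit per neuron without superposing items. Raviv (2024) and Deng and Raviv (2025) construct quasi-orthogonal VSA codebooks with algebraic recovery algorithms. The simulated rates of Hersche et al. (2021) and Kleyko et al. (2023) concern random codebooks, so our higher rates do not contradict them. Nor do they contradict the training experiments of Frady et al. (2017), which used a fixed random unitary recurrent matrix.

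### 3.3 Limitations

Our code vectors are highly structured and are not quasi-orthogonal. The results concern sequence storage and say nothing about repeated binding operations. Theorems 1 and 2 are asymptotic, and at practical sizes the code of Section 2.5 is the useful one.

Two questions remain open here. We do not know whether the $\log\log M$ loss is necessary. Also, Theorem 4 concerns exact retrieval only. We have not proved a constant bound for the standard readout when errors are allowed.

## 4 Methods

### 4.1 Entropy bounds

Independence of the tokens and data processing give

$$I_{total}\le I(d_0,\dots,d_{M-1};\,x+\eta)\le H(x)\le\sum_nH(x_n).$$

The variable $(x_n+M)/2$ is an integer with variance at most $M/4$. Adding independent uniform noise on $[0,1]$ turns its entropy into a differential entropy and adds $1/12$ to its variance. The Gaussian maximum-entropy bound then gives (3).

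Since $\operatorname{Var}x_n\le M$, the Gaussian channel bound also gives $I_{total}/N\le\frac12\log(1+M/\sigma^2)$. Using this for $\sigma\ge1$, and (3) for $\sigma<1$, yields (8).

### 4.2 Sidon sets

We recall the construction of Erdős and Turán (1941). For an odd prime $p$, let

$$s_a=2pa+(a^2\bmod p),\qquad 0\le a<p .$$

Suppose $s_a-s_b=s_c-s_d$ with $a\ne b$. The residues contribute less than $2p$ in absolute value to this equation, so $a-b=c-d$ and $a^2-b^2\equiv c^2-d^2\pmod p$. Dividing by $a-b$ gives $a+b\equiv c+d\pmod p$. Hence $a=c$ and $b=d$.

For $n\ge2$, Bertrand's postulate provides an odd prime $p$ with $n<p<2n$. So $[0,8n^2)$ contains a Sidon set of size $n$. Take $n=r2^J$ and discard the surplus elements.

### 4.3 Memory buffers and clipping: proof of Corollary 1

**(a)** After the connections are deleted, position $n$ of a track receives contributions only from lags $0,\dots,n$. For $m\ge M+2\ell$ its activity is $2y(n)-(n+1)$, where $y(n)$ is the coefficient of $z^n$ in $\sum_{K<m}z^Kp_{d_K}(z)$.

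Identity (5) applies to this longer sum as well. For $K<M$, all positions used in (6) lie inside the tracks. The same readout therefore works, with adjusted biases.

**(b)** Each entry of the code vectors either is the same for all tokens or equals $2b_{ij}-1$ for some $i,j$. Entries of the second kind have mean zero.

Reassign the entries of the first kind alternately to $+1$ and $-1$, in order of their index. This adds a known vector to $x$, which the biases absorb. The reassigned entries sum to at most $2$ in absolute value over any cyclic interval.

In the linear network, each $x_n(m)$ with $m\le M$ is now a sum of $m$ independent signs, with mean in $[-2,2]$. Set

$$\kappa=2+\Big\lceil\sqrt{2M\ln(2NM^2)}\Big\rceil .$$

Hoeffding's inequality gives $P(|x_n(m)|>\kappa)\le1/(NM^2)$. By a union bound, with probability at least $1-1/M$ no activity ever exceeds $\kappa$ in absolute value. On this event the clipped and linear networks coincide, and retrieval is correct.

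Fano's inequality gives

$$I_{total}\ge(M-1)\log D-M. \tag{9}$$

Since $M\le N$ and $\log(2\kappa+1)=\frac12\log M+O(\log\log M)$, the claimed ratio follows from Theorem 1. ∎

### 4.4 Retrieval with noise: proof of Theorem 2

**Parameters.** Let $J$ be the largest integer with $32J^74^J\le M$, and let $r=J^3$. Let $\ell$ be the power of two with

$$8r^24^J\le\ell<16r^24^J.$$

Then $2\ell\le M/J$ and $J=\frac12\log M-O(\log\log M)$. Choose the sets $S_{ij}$ as in Section 2.2.2.

**Spreading.** There are polynomials $G,G'$ with $\ell$ coefficients each, all equal to $\pm1$, such that

$$G\bar G+G'\bar G'=2\ell \tag{10}$$

(Golay, 1961). They are obtained from $G=G'=1$ by repeatedly replacing a pair of length $n$ with $(G+z^nG',\ G-z^nG')$.

Give each Sidon element $s$ a sign $\varepsilon_s$, and redefine

$$u_{ij}=\sum_{s\in S_{ij}}\varepsilon_sz^s,\qquad R_j^b=\sum_ib_{ij}u_{ij}.$$

The polynomials $Gu_{ij}$ and $G'u_{ij}$ have at most $4rJ\ell$ coefficients in total. If the $\varepsilon_s$ are independent and uniform, each coefficient is a sum of at most $2^{J-1}$ independent uniform signs. Put

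$$A=\Big\lceil\sqrt{2^J\ln(16rJ\ell)}\Big\rceil,\qquad\text{so that }A^2=O(J2^J).$$

By Hoeffding's inequality, some coefficient exceeds $A$ in absolute value with probability at most $8rJ\ell\,e^{-A^2/2^J}\le\frac12$. Fix signs for which none does.

**Code vectors.** For every token, $GR_j^b$ and $G'R_j^b$ have degree less than $2\ell$ and integer coefficients in $[-rA,rA]$. Add $rA$ to each of their $2\ell$ coefficients and write the results in binary. This takes $Q$ digits, where $2^Q\le4rA$, so $Q=O(J)$. Store each digit on its own track. These $2JQ$ tracks replace the shared tracks.

Define $L_i^b=\sum_j\bar u_{ij}R_j^b-t_i(b)$. Its constant term vanishes because $\varepsilon_s^2=1$. By the Sidon property, every other coefficient is either identically zero or of the form $\varepsilon_s\varepsilon_{s'}b_{i'j}$.

Add $1$ at the exponents where $\varepsilon_s\varepsilon_{s'}=-1$, multiply by $z^\ell$, and store the resulting $\{0,1\}$ polynomial on crosstalk track $i$. All the added offsets are independent of the token, so the biases can remove them.

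**Readout.** By (10),

$$t_i(b)=\frac1{2\ell}\sum_j\Big(\bar u_{ij}\bar G\cdot GR_j^b+\bar u_{ij}\bar G'\cdot G'R_j^b\Big)-L_i^b. \tag{11}$$

Recombine the digit tracks with weights $1,2,\dots,2^{Q-1}$ and subtract the known offsets. Apply the filters in (11) and take the coefficient of $z^K$. All positions used lie inside the tracks.

As in Section 2.2.3, this gives an affine estimate $\hat t_i(K)$ that equals $t_i(d_K)$ in the absence of noise. With noise, its error is a centered Gaussian.

Each entry of $y$ has noise variance $\sigma^2/4$. The recombined entries have independent errors, each of variance at most

$$\frac{\sigma^2}{4}\cdot\frac{4^Q}{3}\le\frac43\sigma^2r^2A^2 .$$

Multiplying (10) by $u_{ij}\bar u_{ij}$ and taking the constant term gives

$$\|Gu_{ij}\|^2+\|G'u_{ij}\|^2=2\ell\,2^j,$$

where the norm is the Euclidean norm of the coefficients. The squared filter weights in (11) therefore sum to less than $2^J/(2\ell)$. Including the crosstalk neuron,

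$$\operatorname{Var}\hat t_i(K)\le\frac{\sigma^2}4+\frac43\sigma^2r^2A^2\,\frac{2^J}{2\ell}\le\sigma^2\left(\frac14+\frac{A^2}{12\cdot2^J}\right)\le C_1\sigma^2J$$

for an absolute constant $C_1$.

**Alphabet and rate.** Let $J_0$ be the least integer with $2^{J_0}\ge C_2(1+\sigma)J$, where $C_2$ is a large absolute constant. If $J_0\ge J$, the bound in Theorem 2 is nonpositive for a suitable $C$, and there is nothing to prove.

Otherwise, use only tokens with $b_{ij}=0$ for all $j<J_0$. Each $t_i$ is then a multiple of $2^{J_0}$. The scores (7) select the true token whenever all $r$ errors are smaller than $2^{J_0-1}$ in absolute value.

By the Gaussian tail bound, the probability of failure at any lag is at most

$$2rM\exp\left(-\frac{C_2^2J}{8C_1}\right).$$

For large $M$ we have $J\ge\frac13\log M$, so a suitable $C_2$ makes this at most $1/M$.

Finally, $N=(r+2JQ)(M+2\ell)=rM(1+O(1/J))$ and $\log D=r(J-J_0)$. Hence

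$$\frac{M\log D}{N}\ge J-J_0-O(1)\ge\frac12\log\frac M{1+\sigma^2}-O(\log\log M).$$

Inequality (9) converts this into the stated bound on $I_{total}$. ∎

### 4.5 Exact linear retrieval requires $M\le N$

Restrict the sequences to two tokens, $1$ and $2$. Let $\delta_K=W^K(\Phi_1-\Phi_2)$, and let $v_K$ be the difference of the corresponding rows of $V(K)$. Describe a sequence by signs $\epsilon_K$, with $\epsilon_K=+1$ for token $1$. Then

$$h_1(K)-h_2(K)=\alpha_K+\frac12\sum_{K'}\epsilon_{K'}\langle v_K,\delta_{K'}\rangle,$$

where $\alpha_K$ does not depend on the sequence.

Exact retrieval requires this quantity to have the sign of $\epsilon_K$. Comparing $\epsilon$ with $-\epsilon$ eliminates $\alpha_K$. Choosing the other signs adversarially then gives

$$\langle v_K,\delta_K\rangle>\sum_{K'\ne K}|\langle v_K,\delta_{K'}\rangle| .$$

The $M\times M$ matrix $(\langle v_K,\delta_{K'}\rangle)$ is strictly diagonally dominant, hence invertible. Its rank is at most $N$, so $M\le N$. The argument applies equally when each lag has its own codebook. ∎

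### 4.6 The standard readout: proof of Theorem 4

Let $\mathcal C_K\subseteq\{-1,+1\}^N$ be the set of vectors that can occur at lag $K$. Exact retrieval implies $|\mathcal C_K|=D$. The score of $c\in\mathcal C_K$ is $\langle c,x\rangle+\beta_K(c)$.

**Two geometric inequalities.** For bipolar vectors $c,c'$,

$$\langle c-c',c\rangle=\|c'-c\|_1=\tfrac12\|c'-c\|^2 .$$

Suppose $x=c+w$, where $c\in\mathcal C_K$ and $w$ is a sum of code vectors from the other lags. The score of $c$ is at least that of any $c'\in\mathcal C_K$, so

$$\langle c'-c,w\rangle\le\tfrac12\|c'-c\|^2+\beta_K(c)-\beta_K(c'). \tag{12}$$

By linearity, (12) holds for all $w\in\sum_{K'\ne K}\operatorname{conv}\mathcal C_{K'}$. Also, for every $v\in[-1,1]^N$,

$$\langle c'-c,v\rangle\le\tfrac12\|c'-c\|^2 . \tag{13}$$

**An auxiliary estimation problem.** Draw the $c_K$ independently and uniformly from the $\mathcal C_K$. Independently, draw one standard Gaussian vector $g\in\mathbb R^N$, shared by all lags. For $\gamma>0$ put

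$$\hat c_K(\gamma)=E\big[c_K\mid\sqrt\gamma\,c_K+g\big],\qquad e_K(\gamma)=\hat c_K(\gamma)-c_K,\qquad \mu_K(\gamma)=E\|e_K(\gamma)\|^2 .$$

We use the I-MMSE identity (Guo et al., 2005): the derivative in $\gamma$ of $I(c_K;\sqrt\gamma\,c_K+g)$, in nats, is $\frac12\mu_K(\gamma)$. This information rises from $0$ to $\ln D$, so

$$\ln D=\frac12\int_0^\infty\mu_K(\gamma)\,d\gamma. \tag{14}$$

The error $e_K(\gamma)$ is orthogonal in expectation to every square-integrable function of the observation $\sqrt\gamma\,c_K+g$. Therefore

$$E\langle e_K(\gamma),c_K\rangle=-\mu_K(\gamma),\qquad E\langle e_K(\gamma),g\rangle=\sqrt\gamma\,\mu_K(\gamma). \tag{15}$$

**Correlations between errors.** Fix $K$, $\gamma$ and $\gamma'$. Using fresh randomness, draw $c'$ from the posterior distribution of $c_K$ given $\sqrt\gamma\,c_K+g$. Then:

- $c'$ has the same distribution as $c_K$;
- $E\|c'-c_K\|^2=2\mu_K(\gamma)$;
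- given $g$ and all the stored vectors, the mean of $c'-c_K$ is $e_K(\gamma)$.

Apply (12) with $c=c_K$ and $w=\sum_{K'\ne K}\hat c_{K'}(\gamma')$. Apply (13) with $v=\hat c_K(\gamma')$. Add the inequalities and take expectations. The biases cancel, leaving

$$E\Big\langle e_K(\gamma),\sum_{K'}\hat c_{K'}(\gamma')\Big\rangle\le2\mu_K(\gamma).$$

For $K'\ne K$, the vector $c_{K'}$ is independent of $e_K(\gamma)$, which has mean zero. Together with (15), this gives

$$E\Big\langle e_K(\gamma),\sum_{K'}e_{K'}(\gamma')\Big\rangle\le3\mu_K(\gamma). \tag{16}$$

**Integration over scales.** For $0<\gamma_0<\gamma_1<\infty$, define

$$Z=\int_{\gamma_0}^{\gamma_1}\gamma^{-1/2}\sum_Ke_K(\gamma)\,d\gamma,\qquad 
S=\int_{\gamma_0}^{\gamma_1}\sum_K\mu_K(\gamma)\,d\gamma .$$

By (15), $E\langle g,Z\rangle=S$. Expand $\|Z\|^2$ as twice the integral over $\gamma'<\gamma$, and apply (16):

$$E\|Z\|^2\le2\int_{\gamma_0}^{\gamma_1}\gamma^{-1/2}\left(\int_{\gamma_0}^{\gamma}\gamma'^{-1/2}\,d\gamma'\right)3\sum_K\mu_K(\gamma)\,d\gamma\le12S .$$

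The Cauchy–Schwarz inequality gives $S^2\le E\|g\|^2\,E\|Z\|^2\le12NS$, so $S\le12N$.

Let $\gamma_0\to0$ and $\gamma_1\to\infty$. By (14), $S\to2M\ln D$. Hence $M\ln D\le6N$. ∎
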